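\documentclass[a4paper,UKenglish]{lipics-v2016}
\usepackage{amssymb,cite}

\newcommand{\D}{\mathcal{D}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\TW}{\mathsf{TW}}
\newcommand{\CQ}{\mathsf{CQ}}
\newcommand{\ew}{\mathrm{ew}}
\newcommand{\supp}{\mathrm{supp}}
\newcommand{\on}{\mathsf{on}}
\newcommand{\rl}{\rightsquigarrow}

\theoremstyle{plain}
\newtheorem{proposition}[theorem]{Proposition}

\title{The Exactness of Pebble Tests for Reverse Engineering Conjunctive Queries Is Undecidable}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{The Exactness of Pebble Tests Is Undecidable}

\begin{document}
\maketitle

\begin{abstract}
Barcel\'o and Romero relaxed query by example for conjunctive queries (CQs) by replacing a homomorphism test with the existential pebble game. With $k+1$ pebbles, their test detects exactly the explanations whose existentially quantified variables have treewidth at most $k$. We ask on which databases this relaxation loses nothing. The \emph{explanation width} of a database is the least $k$ for which the relaxed test agrees with the exact one on all sets of examples, of all arities. It is finite for every two-element database and for almost all undirected graphs. Our main result is that it has no effective characterization. For graph databases over a fixed alphabet, having width at most $k$ is $\Pi^0_1$-complete for each $k\geq 1$, having finite width is $\Sigma^0_2$-complete, and no algorithm separates width one from infinite width. This contrasts with the corresponding question in constraint satisfaction, which is decidable. We also construct a single database over which the treewidth needed to explain $n$-ary examples is doubly exponential in $n$, matching the general upper bound up to a constant factor in the top exponent.
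\end{abstract}

\section{Introduction}

In \emph{query by example} (QBE), a user labels some tuples over a database $\D$ as positive and others as negative. If $S^+$ and $S^-$ are the resulting relations, an \emph{explanation} is a query that returns every tuple of $S^+$ and no tuple of $S^-$. Deciding whether some conjunctive query (CQ) is an explanation is coNEXPTIME-complete \cite{Wil10,CD15}. The exact test for this problem checks that the direct product of the positive examples has no homomorphism to a negative one. Barcel\'o and Romero \cite{BR17} proposed the following cheaper test:

\begin{itemize}
\item \underline{$(k+1)$-pebble test:} Accept if, for every $\bar b\in S^-$, the spoiler wins the existential $(k+1)$-pebble game from $\prod_{\bar s\in S^+}(\D,\bar s)$ to $(\D,\bar b)$.
\end{itemize}

\noindent
For fixed $k$ it runs in exponential time. They showed that it accepts precisely when there is an explanation in $\TW(k)$, the class of CQs whose existentially quantified variables have treewidth at most $k$.

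The cheaper test may therefore miss explanations. A QBE system, however, answers many requests over one and the same database, and it would be useful to know in advance that nothing will be missed on \emph{that} database. This leads to our question: \emph{given $\D$, how many pebbles make the test exact for all examples over $\D$?} We call the least $k\geq1$ for which the $(k+1)$-pebble test is exact the \emph{explanation width} $\ew(\D)$, and put $\ew(\D)=\infty$ if there is none. Equivalently, $\ew(\D)\leq k$ if every nonempty relation that a CQ defines over $\D$ is also defined over $\D$ by a query in $\TW(k)$. The examples may have any arity. (In a fixed arity there are finitely many sets of examples, and one can try them all.)

The analogous question in constraint satisfaction is whether the pebble game decides, for \emph{every} database $\B$, if $\B$ has a homomorphism to $\D$. It is completely understood. The databases for which some number of pebbles suffices have an algebraic characterization \cite{BK14}, recognizing them is NP-complete \cite{CL17}, and the number of pebbles is then bounded in terms of the arity of the schema \cite{Bar16}. In QBE the game is played only on powers of $\D$ itself, with distinguished elements. We show that this changes the answer entirely.

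\smallskip
\noindent
{\bf Our contributions:}
\begin{enumerate}
\item We first show that the pebble test is often exact, even where the game fails to decide homomorphisms. The explanation width is finite for all databases with two elements, and for all databases whose polymorphisms depend on boundedly many arguments. The latter include almost all undirected graphs (Theorem~\ref{thm:finite}).

\item Our main result is that exactness is undecidable, already for graph databases over a fixed alphabet (Theorem~\ref{thm:main}). The property $\ew(\D)\leq k$ is $\Pi^0_1$-complete for every $k\geq1$, and $\ew(\D)<\infty$ is $\Sigma^0_2$-complete. No algorithm distinguishes the databases on which two pebbles always suffice from those on which no number does. When the width is finite, no computable function of the size of $\D$ bounds it.

\item We determine how large the loss can be over one database. If $\D$ has $d$ elements, treewidth $d^{d^n}$ suffices for all $n$-ary examples that have a CQ-explanation. We construct a database over which treewidth $2^{2^{n-2}}-1$ is needed for every $n\geq3$ (Theorem~\ref{thm:growth}).
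\end{enumerate}

The difficult half of the main result is the upper bound. We need a database that can simulate a machine, and on which a constant number of pebbles is nevertheless exact if the machine never halts. This must hold for all examples, including those unrelated to the simulation. We achieve it by making the database force every winning strategy of the duplicator into a normal form (Lemma~\ref{lem:normal}).

\smallskip
\noindent
{\bf Earlier work:} The complexity and size of explanations are studied in \cite{Wil10,CD15,BR17,CDFL23}, with the database as part of the input. Over a fixed database, Lagerkvist and Wahlstr\"om \cite{LW17} and Bul\'in and Kompatscher \cite{BuK23} study when CQ-definitions of polynomial \emph{length} exist. We know of no earlier study of their treewidth in the sense of \cite{BR17}. Undecidability results for finite algebras given by their operations go back to McKenzie \cite{McK96}; see also \cite{Moo19}. The closest result to ours is due to Larrauri \cite{Lar25}, who proves that it is undecidable whether the linear and affine relaxations solve a given \emph{promise} constraint satisfaction problem. His input is a pair of structures. The rules in Section~\ref{sec:programs} are pairs of relations as in promise problems, and our unary counters resemble his encoding of the grid. Our result concerns a single structure and the pebble game. Other borrowed ideas are credited where they are used.

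\medskip
\noindent
{\bf Organization:} Section~\ref{sec:prelim} fixes notation, and Section~\ref{sec:finite} treats databases of finite width. Section~\ref{sec:programs} develops our main tool. We apply it to undecidability in Section~\ref{sec:undec} and to the growth of treewidth in Section~\ref{sec:growth}. Section~\ref{sec:future} lists open problems.

\section{Preliminaries}\label{sec:prelim}

\noindent
{\bf Databases and powers.}
A \emph{database} $\D$ is a finite relational structure with nonempty domain $D$. It is a \emph{graph database} if all its relations are binary, and its schema is then called its \emph{alphabet}. We assume that equality is one of the relations of every database. This amounts to allowing equality atoms in queries. Since the databases we construct contain equality explicitly, our negative results also hold in the equality-free setting of \cite{BR17}.

For a finite nonempty set $I$, the power $\D^I$ has domain $D^I$, and its relations are defined coordinatewise. We write $\D^m$ when $I=[m]=\{1,\dots,m\}$. Elements of $D^I$ are called \emph{vectors}, and $\hat d$ is the constant vector with value $d$. A \emph{polymorphism} of $\D$ is a homomorphism from a power of $\D$ to $\D$. We write $(\B,\bar a)\to(\D,\bar b)$ if some homomorphism from $\B$ to $\D$ sends $\bar a$ to $\bar b$.

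\medskip
\noindent
{\bf Conjunctive queries.}
A CQ $q(\bar x)$ is an existentially quantified conjunction of atoms, without constants, and $q(\D)$ is the relation that it defines over $\D$. Its \emph{treewidth} is that of the graph on its existentially quantified variables in which two variables are adjacent if they share an atom. As in \cite{BR17}, free variables are not counted. We write $\CQ$ for the class of all CQs and $\TW(k)$ for those of treewidth at most $k$. For a class $\mathcal C$, a \emph{$\mathcal C$-explanation} for $S^+,S^-\subseteq D^n$ is a query $q\in\mathcal C$ with $S^+\subseteq q(\D)\subseteq D^n\setminus S^-$. We always assume $n\geq1$ and $S^+\neq\emptyset$.

\medskip
\noindent
{\bf The existential pebble game.}
We use the description of winning strategies from \cite{KV95}. A \emph{$k$-strategy} from $(\B,\bar a)$ to $(\D,\bar b)$ is a nonempty family of partial homomorphisms, called \emph{positions}, such that:
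\begin{enumerate}
\item each position sends $\bar a$ to $\bar b$ and is defined on at most $k$ \emph{further} elements;
\item deleting further elements from the domain of a position gives a position; and
\item a position with fewer than $k$ further elements extends to a position defined on any given element of $\B$.
\end{enumerate}
We write $(\B,\bar a)\to_k(\D,\bar b)$ if there is a $k$-strategy.

Write the tuples of $S^+\subseteq D^n$ as the rows of an $m\times n$ matrix, and let $\bar a=(a_1,\dots,a_n)$ be its \emph{columns}, which are vectors in $D^m$. The product of the positive examples is then $(\D^m,\bar a)$. The safety condition of \cite{BR17} is automatic in the presence of equality, so the characterizations given there read as follows.

\begin{proposition}[\cite{BR17}]\label{prop:tests}
Let $\bar a$ be the columns of $S^+$, let $m=|S^+|$, and let $k\geq1$.
\begin{enumerate}
\item There is a $\CQ$-explanation for $S^+,S^-$ iff $(\D^m,\bar a)\not\to(\D,\bar b)$ for all $\bar b\in S^-$.
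\item There is a $\TW(k)$-explanation for $S^+,S^-$ iff $(\D^m,\bar a)\not\to_{k+1}(\D,\bar b)$ for all $\bar b\in S^-$.
\end{enumerate}
\end{proposition}

The first item is folklore. The explanation in it can be taken to be $(\D^m,\bar a)$ itself, read as a query. It follows that a nonempty relation is CQ-definable iff all polymorphisms preserve it.

\medskip
\noindent
{\bf Explanation width.}
Let $\ew_n(\D)$ be the least $k\geq1$ such that all $S^+,S^-\subseteq D^n$ with a $\CQ$-explanation have a $\TW(k)$-explanation. Since $|S^+|\leq|D|^n$, we have
\begin{equation}\label{eq:upper}
\ew_n(\D)\ \leq\ |D|^{|D|^n}.
\end{equation}
We put $\ew(\D)=\sup_n\ew_n(\D)$. Thus $\ew(\D)\leq k$ iff every nonempty CQ-definable relation over $\D$ is $\TW(k)$-definable. By Proposition~\ref{prop:tests}, this holds iff $(\D^m,\bar a)\to_{k+1}(\D,\bar b)$ implies $(\D^m,\bar a)\to(\D,\bar b)$ for all examples. We study these problems:

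\begin{center}
\fbox{\begin{tabular}{ll}
{\small PROBLEM} : & {\sc $k$-exactness} (resp., {\sc eventual exactness})\\
{\small INPUT} : & A database $\D$\\
{\small QUESTION} : & Is $\ew(\D)\leq k$? (resp., is $\ew(\D)<\infty$?)
\end{tabular}}
\end{center}

\section{Databases of finite explanation width}\label{sec:finite}

Over a given database, every additional pebble helps until the test becomes exact:

\begin{proposition}\label{prop:strict}
If $1\leq k<\ew(\D)$, then some nonempty relation over $\D$ is $\TW(k+1)$-definable but not $\TW(k)$-definable.
\end{proposition}

\begin{proof}
Quantifying one free variable raises the treewidth by at most one. If the claim failed, the nonempty $\TW(k)$-definable relations would therefore be closed under projection. They include the nonempty relations defined by quantifier-free CQs, so they would include all nonempty CQ-definable relations.
\end{proof}

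Let $\D^c$ be the expansion of $\D$ by all singleton unary relations. It has \emph{bounded width} if there is a $k$ such that $\B\to_k\D^c$ implies $\B\to\D^c$ for all $\B$.

\begin{theorem}\label{thm:finite}
The explanation width of $\D$ is finite in each of the following cases:
\begin{enumerate}
\item $\D^c$ has bounded width.
\item For some $r$, every polymorphism of $\D$ depends on at most $r$ arguments.
\item $\D$ has two elements.
\end{enumerate}
\end{theorem}

The first case covers databases with a semilattice or majority polymorphism \cite{FV98,BK14}. The second covers almost all loopless undirected graphs, since these are rigid and projective \cite{HN04,LN04}, so that their only polymorphisms are projections. The third covers linear equations modulo two, for which no fixed number of pebbles decides the homomorphism problem \cite{FV98}.

\begin{proof}
(1) Expand $\D^m$ by putting each $a_j$ into the unary relation that names $b_j$. A $k$-strategy from $(\D^m,\bar a)$ to $(\D,\bar b)$ yields one from this expansion to $\D^c$. For large enough $k$ this gives a homomorphism, which sends $\bar a$ to $\bar b$.

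(2) We may assume $d=|D|\geq2$. Take a $k$-strategy from $(\D^m,\bar a)$ to $(\D,\bar b)$ with $k=d^{r+d}$. For a partition $\Pi$ of $[m]$ into at most $r+d$ blocks, let $V_\Pi$ be the set of vectors that are constant on each block. It has at most $k$ elements and induces a copy of $\D^{|\Pi|}$. A position $h$ whose domain consists of $V_\Pi$ and $\bar a$ therefore gives a polymorphism $f$ with one argument per block. Call a block \emph{essential} if $f$ depends on it.

Choose $(\Pi,h)$ with as many essential blocks as possible and, subject to this, with their union as small as possible. By merging the other blocks and restricting $h$, we may assume that at most one block is inessential. So $|\Pi|\leq r+1$. Suppose that we refine $\Pi$ to a partition $\Pi'$ with at most $r+d$ blocks and extend $h$ to $V_{\Pi'}$. Each essential block of $\Pi$ contains an essential block of $\Pi'$. By maximality it contains exactly one, and $\Pi'$ has no others. By minimality, then, an essential block of $\Pi$ cannot be split in two, so it is a singleton.

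Let $g\colon\D^m\to\D$ apply $f$ to one representative coordinate from each block. Given $j$, split the inessential block, if there is one, according to the entries of $a_j$. Then $a_j\in V_{\Pi'}$. On $V_{\Pi'}$ the extended position depends only on the same singleton blocks as before, so it agrees with $g$. Hence $g(a_j)=b_j$ for all $j$.

(3) By Post's classification \cite{Post41}, there are three possibilities. Either every polymorphism depends on at most one argument; or one of $\wedge$, $\vee$ and majority is a polymorphism; or all polymorphisms are affine over $\mathbb Z_2$ and $x+y+z$ is among them. Only the last possibility is not covered by (1) and (2). In that case every nonempty CQ-definable relation $S$ is the solution set of a system of linear equations, and the relation $R$ given by $x_1+x_2+x_3=y$ is CQ-definable.

We cut each equation into a chain in the usual way (cf.\ \cite{BuK23}). While it has at least three variables, replace three of them by a new existentially quantified variable, tied to them by $R$. Always include among the three the previously introduced variable, if any. In the end at most two variables remain. The set $T$ of values that they take as the original variables range over $S$ is CQ-definable, and we constrain them by $T$. The resulting query holds on $S$, implies the equation, and has treewidth at most one. The conjunction of these queries defines $S$. There are finitely many possible relations $T$, so substituting fixed CQ-definitions for $R$ and $T$ raises the treewidth by a constant.
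\end{proof}

\section{Programming the polymorphisms of a database}\label{sec:programs}

A polymorphism must map each relation into itself. We would like to require instead that it map a relation $P$ into an unrelated relation $Q$. In this section we build databases that impose such requirements, and we show that eight pebbles suffice to enforce them.

\medskip
\noindent
{\bf Programs.}
A \emph{program} consists of a finite set $D$, three distinct elements $\circ,\bullet,\top\in D$, a list of \emph{rules} $P_1\rl Q_1,\dots,P_r\rl Q_r$ with $P_i,Q_i\subseteq D^3$, and a set $C=\{c_1,\dots,c_r\}\subseteq D\setminus\{\circ,\bullet,\top\}$ of $r$ \emph{names}. We describe each side of a rule by a condition on a triple $(x,y,z)$. A partial map $F$ from $D^I$ to $D$ \emph{obeys} $P\rl Q$ if $(F(x),F(y),F(z))\in Q$ whenever $x,y,z$ are in its domain and $(x,y,z)$ lies in $P$ coordinatewise.

Let $\sigma$ be a permutation of $D$ with a single cycle. Let $\delta(x,y)$ be $\circ$ if $x=y$ and $\top$ otherwise. Let $x\sqcup y$ be $\circ$ if $x=y=\circ$ and $\top$ otherwise. The first four rules of every program are the following \emph{standard} ones:
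\[
\begin{array}{llcl}
(\mathrm R1)& \text{if $x=\circ$ then $y=z$} &\rl& \text{if $x=\bullet$ then $y=z$},\\
(\mathrm R2)& z=\delta(x,y) &\rl& \text{if $x=y\in C$ then $z=\bullet$},\\
(\mathrm R3)& z=x\sqcup y &\rl& \text{true},\\
(\mathrm R4)& z=\sigma(x) &\rl& \text{true}.
\end{array}
\]
When we define a program we list only its other rules, and only the elements other than $\circ,\bullet,\top$ and the names. The \emph{support} of a vector $x$ is $\supp(x)=\{i\mid x_i\neq\circ\}$.

\medskip
\noindent
{\bf The database of a program.}
For $P,Q\subseteq D^s$, define the \emph{guarded} relation
\[
[P,Q]\ =\ \big(\{\circ\}\times P\big)\ \cup\ \big(\{\bullet\}\times Q\big)\ \cup\ \big((D\setminus\{\circ,\bullet\})\times D^s\big).
\]
Give $\circ$ rank $0$, give $\bullet$ rank $1$, and give all other elements rank $2$. Write $x\preceq y$ if the rank of $x$ is at most that of $y$. Let
\begin{align*}
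\mathit{Next}&=\{(x,y)\in D^2\mid \text{for all $i<r$, if $x=c_i$ then $y=c_{i+1}$}\},\\
P^*&=\{(c,x,y,z)\in D^4\mid \text{for all $i\leq r$, if $c=c_i$ then $(x,y,z)\in P_i$}\},
\end{align*}
and define $Q^*$ from the $Q_i$ in the same way. The database $\D$ of the program has domain $D$ and the five relations
\[
=,\qquad \preceq,\qquad [\{c_1\},\{c_1\}],\qquad [\mathit{Next},\mathit{Next}],\qquad [P^*,Q^*].
\]
Its schema does not depend on the program, and all arities are at most five.

A partial map $F$ from $D^I$ to $D$, where $I\neq\emptyset$, is \emph{admissible} if:
\begin{description}
\item[(A1)] For every $x$ in its domain, $F(x)\neq\circ$; moreover $F(x)=\bullet$ iff $x=\hat\circ$; and for each $c\in C$, $F(x)=c$ iff $x=\hat c$.
\item[(A2)] $F$ obeys all rules.
\end{description}
Condition (A1) already implies that $F$ obeys the standard rules. The \emph{default value} of a vector is $\bullet$ for $\hat\circ$, is $c$ for $\hat c$ with $c\in C$, and is $\top$ otherwise. Default values satisfy (A1).

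\begin{lemma}\label{lem:sound}
Let $\D$ be the database of a program.
\begin{enumerate}
\item If $\emptyset\neq I\subseteq[m]$ and $F$ is an admissible partial map on $D^I$, then $x\mapsto F(x|_I)$ is a partial homomorphism from $\D^m$ to $\D$.
\item A polymorphism $f$ of $\D$ with $f(\hat\circ)=\bullet$ obeys all rules.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) Restriction to $I$ is a homomorphism, so it suffices to consider $F$ itself. All its values have rank at least $1$. If $x\preceq y$ coordinatewise and $F(y)=\bullet$, then $x=y=\hat\circ$. Hence $F$ preserves $\preceq$.

Now take a tuple of vectors in a guarded relation $[P,Q]$. If its first vector is not $\hat\circ$, it is mapped to an element of rank $2$, and there is nothing to check. Otherwise the remaining vectors lie in $P$ coordinatewise, and we must show that their image is in $Q$. For $\{c_1\}$ and $\mathit{Next}$ this holds because $F(x)=c_i$ iff $x=\hat c_i$. For $P^*$ it holds for the same reason together with (A2).

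(2) The first two guarded relations give $f(\hat c_i)=c_i$ by induction on $i$. The third then says that $f$ obeys the $i$-th rule.
\end{proof}

The next lemma is a converse for strategies. It makes no assumption about the examples.

\begin{lemma}\label{lem:normal}
Let $\D$ be the database of a program, let $k\geq8$, and suppose $(\D^m,\bar a)\to_k(\D,\bar b)$. Then $(\D^m,\bar a)\to(\D,\bar b)$, or there are a nonempty $I\subseteq[m]$ and a $(k-2)$-strategy from $(\D^I,\bar a|_I)$ to $(\D,\bar b)$ all of whose positions are admissible.
\end{lemma}

\begin{proof}
Fix a $k$-strategy and a position $h_0$ whose domain consists of $\bar a$ and $\hat\circ$. If $h_0(\hat\circ)$ has rank $2$, then so does each $b_j$, because $\hat\circ\preceq a_j$. The map that sends $\bar a$ to $\bar b$ and all other vectors to $\top$ then has only values of rank $2$, and is therefore a homomorphism.

So assume $h_0(\hat\circ)\in\{\circ,\bullet\}$. Say that $x$ is \emph{forced} to $d$ if every position that extends $h_0$ and is defined on $x$ maps it to $d$. The first guarded relation forces $\hat c_1$ to $c_1$. If $\hat c_i$ is forced to $c_i$ and $i<r$, then $\hat c_{i+1}$ is forced to $c_{i+1}$: restrict a position to the domain of $h_0$ together with $\hat c_{i+1}$, extend it to $\hat c_i$, and use $[\mathit{Next},\mathit{Next}]$. In the same way, by restricting to the domain of $h_0$ together with $x,y,z$ and extending to $\hat c_i$, we obtain:
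\begin{quote}
$(*)$ If a position $h\supseteq h_0$ is defined on $x,y,z$, and $(x,y,z)$ lies in $P_i$ coordinatewise, then $(h(x),h(y),h(z))$ is in $P_i$ if $h_0(\hat\circ)=\circ$, and in $Q_i$ if $h_0(\hat\circ)=\bullet$.
\end{quote}

\noindent\emph{Case 1: $h_0(\hat\circ)=\circ$.} Suppose $x$ and $y$ are forced to $d$ and $d'$. Restricting, extending to $x,y$, and applying $(*)$ to (R2)--(R4) shows that the vectors $\delta(x,y)$, $x\sqcup y$ and $\sigma(x)$ are forced to $\delta(d,d')$, $d\sqcup d'$ and $\sigma(d)$, respectively. Since $\hat\circ$ is forced to $\circ$ and $\sigma$ has a single cycle, each $\hat d$ is forced to $d$. Also each $a_j$ is forced to $b_j$. Hence
\[
v\ =\ \delta(a_1,\hat b_1)\sqcup\dots\sqcup\delta(a_n,\hat b_n)
\]
is forced to $\circ$. Thus $v\neq\hat\top$, and so $v_i=\circ$ for some $i$. The $i$-th projection then sends $\bar a$ to $\bar b$.

\smallskip
\noindent\emph{Case 2: $h_0(\hat\circ)=\bullet$.} Among the vectors that some position extending $h_0$ maps to $\bullet$, choose a vector $u$ with inclusion-maximal support. Let $h_1\supseteq h_0$ be a position with $h_1(u)=\bullet$ whose domain consists of $\bar a$, $\hat\circ$ and $u$. Put $I=[m]\setminus\supp(u)$. We claim that every position $h\supseteq h_1$ has the following properties on its domain. In their proofs, ``restrict to $X$'' means restrict to $X$ together with the domain of $h_1$.
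\begin{enumerate}
\item \emph{$h$ never takes the value $\circ$.} This holds because $\hat\circ\preceq x$ for all $x$.

\item \emph{If $x|_I=y|_I$, then $h(x)=h(y)$.} Apply $(*)$ to (R1) and $(u,x,y)$.

\item \emph{$h(x)=\bullet$ iff $x$ is constantly $\circ$ on $I$.} The ``if'' direction follows from (2). Conversely, let $y$ agree with $x$ on $I$ and with $u$ elsewhere. Restrict to $x$ and extend to $y$. By (2), $y$ is mapped to $\bullet$. Since $\supp(y)\supseteq\supp(u)$, maximality shows that $y$, and hence $x$, is constantly $\circ$ on $I$. As $\hat c_1$ is forced to $c_1\neq\bullet$, it also follows that $I\neq\emptyset$.

\item \emph{For $c\in C$, $h(x)=c$ iff $x$ is constantly $c$ on $I$.} Restrict to $x$, and extend to $\hat c$ and $\delta(x,\hat c)$. The ``if'' direction follows from (2). If $h(x)=c$, then $(*)$ for (R2) shows that $\delta(x,\hat c)$ is mapped to $\bullet$, and (3) applies.

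\item \emph{If $(x|_I,y|_I,z|_I)$ lies in $P_i$ coordinatewise, then $(h(x),h(y),h(z))\in Q_i$.} Fix $i_0\in I$. Obtain $x',y',z'$ from $x,y,z$ by overwriting every coordinate outside $I$ with coordinate $i_0$. Restrict to $x,y,z$ and extend to $x',y',z'$, which uses at most eight further elements. Now apply $(*)$ to $(x',y',z')$, and then (2).
\end{enumerate}
By (2), each $h\supseteq h_1$ induces a partial map $F_h\colon x|_I\mapsto h(x)$, and by the other properties $F_h$ is admissible. Let $\F$ consist of all restrictions of the maps $F_h$ that are defined on $\bar a|_I$ and on at most $k-2$ further vectors. They are partial homomorphisms by Lemma~\ref{lem:sound}. Suppose $F\subseteq F_h$ is in $\F$ and has fewer than $k-2$ further vectors. Restrict $h$ to one preimage of each. This leaves fewer than $k$ further elements, so we can extend to a preimage of any given vector of $D^I$. Hence $\F$ is a $(k-2)$-strategy.
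\end{proof}

\section{The undecidability of exactness}\label{sec:undec}

\begin{theorem}\label{thm:main}
There is a finite alphabet such that the following hold for graph databases over it:
\begin{enumerate}
\item {\sc $k$-exactness} is $\Pi^0_1$-complete for every $k\geq1$.
\item {\sc Eventual exactness} is $\Sigma^0_2$-complete.
\item No decidable class contains all databases of explanation width one and no database of infinite explanation width.
\item No computable function of the size of a database bounds its explanation width whenever this width is finite.
\end{enumerate}
\end{theorem}

The proof has three steps. We first show that a certain family of graphs controls the explanation width of a suitable database from above and from below. We then generate such a family with a counter machine. Finally we pass to binary relations, which also reduces the width to one.

\subsection{Link systems}

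A \emph{link system} consists of a finite set $A$ and finitely many \emph{link types} $(X,Y,\tau)$, where $X,Y\subseteq A^2$ and $\tau\in\{=,\neq\}$. Let $I$ be a finite nonempty set and $L\subseteq I$. A pair $(u,v)$ of words in $A^I$ is a \emph{$\tau$-link} if there are a type $(X,Y,\tau)$ and an $i\in L$ such that
\[
(u_i,v_i)\in X\qquad\text{and}\qquad (u_j,v_j)\in Y\ \text{ for all } j\in I\setminus\{i\}.
\]
A word is \emph{linked} if it is an end of some link. The $=$-links generate an equivalence relation on the linked words. Let $\Gamma(I,L)$ be the undirected graph whose vertices are the equivalence classes, and in which two classes are adjacent if a $\neq$-link joins them.

\begin{lemma}\label{lem:links}
From a link system one can compute a program whose database $\D$ has the following properties:
\begin{enumerate}
\item If every connected component of every $\Gamma(I,L)$ has at most $s$ vertices, then $\ew(\D)\leq\max(7,s+1)$.
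\item If every finite connected loopless graph with an edge is isomorphic to a component of some $\Gamma(I,I)$, then $\ew(\D)=\infty$.
\end{enumerate}
\end{lemma}

\begin{proof}
The elements of the program are the letters of $A$, a mark $\on$, and three colours $1,2,3$. Let $K_=$ be the equality relation on $\{1,2,3,\top\}$. Let $K_{\neq}$ consist of $(\top,\top)$ and all pairs of distinct colours. The program has the \emph{splitting rule}
\[
\text{$\circ\in\{y,z\}$, and if $x=\circ$ then $y=z=\circ$}\quad\rl\quad\text{if $x=\on$ then $\bullet\in\{y,z\}$},
\]
and, for each type $(X,Y,\tau)$, the \emph{link rule}
\[
\big(x\neq\circ\text{ and }(y,z)\in X\big)\text{ or }\big(x=\circ\text{ and }(y,z)\in Y\big)\quad\rl\quad\text{if $x=\on$ then $(y,z)\in K_\tau$}.
\]

A partial map $F$ on $D^I$ is admissible if it satisfies (A1) and, for some $L\subseteq I$, the following:
\begin{description}
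\item[(B1)] If $F(x)=\on$, then $\supp(x)=\{i\}$ for some $i\in L$.
\item[(B2)] If $F$ is defined on both ends of a $\tau$-link $(u,v)$ for $(I,L)$, then $(F(u),F(v))\in K_\tau$.
\end{description}
Indeed, suppose $F(x)=\on$. In the splitting rule, $y$ and $z$ have disjoint supports contained in the singleton $\supp(x)$, so one of them is $\hat\circ$ and is mapped to $\bullet$. In a link rule, $(y,z)$ is a $\tau$-link.

\smallskip
(1) Let $k=\max(8,s+2)$ and suppose $(\D^m,\bar a)\to_k(\D,\bar b)$. We must find a homomorphism. By Lemma~\ref{lem:normal}, we may assume that there is a $(k-2)$-strategy $\F$ of admissible maps from $(\D^I,\bar a')$ to $(\D,\bar b)$, where $a'_j=a_j|_I$.

If $b_j=\on$, then $\supp(a'_j)$ is a singleton. It is nonempty by (A1). If it contained distinct coordinates $i$ and $i'$, we could take a position defined on vectors with supports $\{i\}$ and $\{i'\}$. By the splitting rule it would map one of them to $\bullet$, contrary to (A1). Let $L$ be the union of these singletons. From now on links refer to $(I,L)$.

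Every position of $\F$ satisfies (B2). For a link at $i\in L$, apply the link rule with $x=a'_j$, where $b_j=\on$ and $\supp(a'_j)=\{i\}$. It follows that a position defined on two words $u,v$ of the same class gives them the same value. We see this by induction on the length of a path of $=$-links from $u$ to $v$: restrict the position to $\bar a',u,v$, extend it to the predecessor of $v$ on the path, and use the induction hypothesis and (B2).

Choose a representative of each class. For each component $Z$ of $\Gamma(I,L)$, choose a position $F_Z$ defined on the representatives of all its classes. This is possible because $s\leq k-2$. Define a total map $F\colon D^I\to D$ as follows:
\begin{itemize}
\item a linked word whose class lies in $Z$ gets the value that $F_Z$ gives to its representative;
\item $F(a'_j)=b_j$ for each $j$;
\item all remaining vectors get their default values.
\end{itemize}
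The first two clauses are consistent, since $F_Z$ sends $\bar a'$ to $\bar b$ and is constant on each class. To check (B2) for a link $(u,v)$ in $Z$, restrict $F_Z$ to $\bar a'$ and the representatives of $u$ and $v$, and extend it to $u$ and $v$. The resulting position satisfies (B2) and agrees with $F$ on $u$ and $v$. In particular, $F$ maps linked words into $\{1,2,3,\top\}$. Hence $F$ satisfies (A1) on linked words; it does so on $\bar a'$ because $\F$ consists of admissible maps, and elsewhere by default. It satisfies (B1) by the choice of $L$.

So $F$ is admissible, and $x\mapsto F(x|_I)$ is the required homomorphism by Lemma~\ref{lem:sound}. This proves $\ew(\D)\leq k-1$.

\smallskip
(2) Fix $k\geq2$. There is a finite loopless graph $H$ that is not $3$-colourable but satisfies $H\to_{k+1}K_3$ \cite{FV98,NZ96}. Passing to a component, we may assume that $H$ is connected, and hence that it is a component of $\Gamma(I,I)$ with $I=[m]$. Choose a vertex $v_0$ of $H$ and a word $u_0$ in this class. Keeping one pebble on $v_0$ gives a $k$-strategy $\mathcal P$ from $(H,v_0)$ to $(K_3,\gamma)$ for some colour $\gamma$.

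Let $e_i$ be the vector with $\top$ at $i$ and $\circ$ elsewhere, and put
\[
\bar a=(\hat\circ,e_1,\dots,e_m,u_0),\qquad \bar b=(\bullet,\on,\dots,\on,\gamma).
\]
Let $S^+$ consist of the $m$ distinct rows of $\bar a$, and let $S^-=\{\bar b\}$.

A homomorphism $(\D^m,\bar a)\to(\D,\bar b)$ would obey the link rules, by Lemma~\ref{lem:sound}. It would be constant on classes, send the edges of $H$ into $K_{\neq}$, and send $u_0$ to a colour. As $H$ is connected, this would be a $3$-colouring of $H$. So there is no such homomorphism, and a $\CQ$-explanation exists.

Now consider the partial maps that send $\bar a$ to $\bar b$, are defined on at most $k$ further vectors, colour the words whose classes lie in $H$ according to a position of $\mathcal P$, and give default values to the remaining further vectors. They satisfy (A1), (B1) and (B2) with $L=I$, since both ends of a link outside $H$ get the value $\top$. So they are partial homomorphisms, and they inherit the restriction and extension properties from $\mathcal P$. Thus $(\D^m,\bar a)\to_k(\D,\bar b)$, and there is no $\TW(k-1)$-explanation. Since $k$ was arbitrary, $\ew(\D)=\infty$.
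\end{proof}

\subsection{Generating the graphs with a counter machine}

Let $W_e$ denote the $e$-th computably enumerable set.

\begin{lemma}\label{lem:machine}
From $e$ one can compute a link system with the following properties:
\begin{enumerate}
\item If $W_e$ is finite, every component of every $\Gamma(I,L)$ has at most $|W_e|+2$ vertices.
\item If $W_e$ is infinite, every finite connected loopless graph with an edge is isomorphic to a component of some $\Gamma(I,I)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $U$ be a disjoint union of all finite connected loopless graphs with an edge. We take its vertices to be natural numbers and list its edges computably, without repetition, as $\{v_1(t),v_2(t)\}$ for $t=0,1,\dots$ The idea is to start with pairwise disjoint edges, and to attach the $t$-th edge to its endpoints only if $|W_e|>t$.

\smallskip
\noindent\emph{The machine.} We use deterministic counter machines \cite{Min67} with counters $1,\dots,r$. Each state other than $\mathsf{halt}$ has one instruction. It is either ``increment $\alpha$ and go to $q$'' or ``if $\alpha$ is zero go to $q$, otherwise decrement it and go to $q'$''. Write $(p;t)$ for the configuration with state $p$, value $t$ in counter $1$, and zero in all other counters. Two runs \emph{meet} if they share a configuration. By determinism they then share a tail, so meeting is an equivalence relation.

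From $e$ we compute a machine with two start states $s_1,s_2$. Started in $(s_j;t)$, it copies $t$ and then enumerates $W_e$ until $t+1$ distinct elements have appeared. During this enumeration counter $1$ keeps the value $t$, and the states used for $j=1$ and $j=2$ are disjoint. If the enumeration ends, the machine goes on to stop in $(\mathsf{halt};v_j(t))$. If it does not end, every tail of the run determines $j$ and $t$. Consequently:
\begin{quote}
$(\dagger)$ If $t\geq|W_e|$, the run from $(s_j;t)$ meets no run from $(s_{j'};t')$ with $(j',t')\neq(j,t)$.
\end{quote}

\noindent\emph{The link system.} Let $R=\{0,1,\dots,r\}$. For each machine state $p$ and all distinct $\alpha,\beta\in R$, introduce an auxiliary state $p^{\alpha\beta}$. The letters of $A$ are the pairs of a state, auxiliary or not, and a \emph{tag} in $R$. Write $\langle p,\alpha;q,\beta\mid B\rangle$ for the pair of relations
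\[
X=\{((p,\alpha),(q,\beta))\},\qquad Y=\{((p,\gamma),(q,\gamma))\mid\gamma\in B\}.
\]
The $=$-types are:
\begin{itemize}
\item $\langle p,0;q,\alpha\mid R\rangle$, if $p$ increments $\alpha$ and goes to $q$;
\item $\langle p,\alpha;q',0\mid R\rangle$ and $\langle p,\beta;q,\beta\mid R\setminus\{\alpha\}\rangle$ for all $\beta\neq\alpha$, if $p$ tests $\alpha$ with successors $q,q'$;
\item $\langle p,\alpha;p^{\alpha\beta},\beta\mid R\rangle$ for each auxiliary state $p^{\alpha\beta}$.
\end{itemize}
The $\neq$-types are $\langle s_1,\beta;s_2,\beta\mid\{0,1\}\rangle$ for $\beta\in\{0,1\}$.

Fix $L\subseteq I$. We may assume $L\neq\emptyset$, as otherwise there are no links. A linked word has the same state at all coordinates. Call its tags outside $L$ its \emph{context}. Links preserve the context. A word whose state is a machine state represents the configuration with that state in which counter $\alpha$ holds the number of coordinates in $L$ with tag $\alpha$. Such words have two properties.
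\begin{description}
\item[(i)] \emph{Words with the same context and configuration are in the same class.} They differ by a permutation of $L$, so it suffices to consider the exchange of distinct tags $\alpha,\beta$ at two coordinates of $L$. Both words are then $=$-linked to the word with state $p^{\alpha\beta}$ that has tag $\beta$ at both coordinates.
\item[(ii)] \emph{If two words are in the same class, the runs from their configurations meet.} An $=$-link between words with machine states is a step of the machine. All words linked to a given word with an auxiliary state represent the same configuration.
\end{description}
Every $\neq$-link joins words that represent $(s_1;t)$ and $(s_2;t)$ for some $t$, which we call its \emph{index}. By (i), all $\neq$-links with the same context and index give the same edge of $\Gamma(I,L)$.

\smallskip
(1) Each component lies within one context. By (ii) and $(\dagger)$, an edge of index $t\geq|W_e|$ forms a component by itself. Every other component has at most $|W_e|$ edges, and so at most $|W_e|+1$ vertices.

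(2) Let $H$ be a component of $U$. All runs from start configurations halt. Take $L=I$ with $|I|$ larger than the sum of the counters at every moment of the finitely many runs from $(s_j;t)$, where $t$ ranges over the indices of the edges of $H$. Each of these indices is then realized by a $\neq$-link, and each step of these runs by an $=$-link. By (i), the edge of index $t$ joins the classes of $(\mathsf{halt};v_1(t))$ and $(\mathsf{halt};v_2(t))$. By (ii), distinct vertices of $H$ give distinct classes, and no edge with an index outside $H$ touches these classes. So they form a component isomorphic to $H$.
\end{proof}

\subsection{Passing to graph databases}

We use the standard device of treating tuples as elements; compare \cite[Lemma~3.2]{BuK23}.

\begin{lemma}\label{lem:graph}
From a database $\D$ whose relations have arity at most five, one can compute a graph database $\G$, with an alphabet that depends only on the schema of $\D$, such that:
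\begin{enumerate}
\item if $\ew(\D)\leq7$, then $\ew(\G)=1$; and
\item $\ew(\G)$ is finite iff $\ew(\D)$ is finite.
\end{enumerate}
\end{lemma}

\begin{proof}
The domain of $\G$ is $D^8$. Its relations are equality, the relations $E_{ij}=\{(u,v)\mid u_i=v_j\}$ for $i,j\in[8]$, and the relation $R'=\{(u,u)\mid(u_1,\dots,u_s)\in R\}$ for each $s$-ary relation $R$ of $\D$. An $n$-ary relation $S$ over $\G$ can be viewed as an $8n$-ary relation $S^\flat$ over $\D$. We have three translations.

(a) \emph{A $\TW(k)$-definition of $S$ gives a $\TW(8k+7)$-definition of $S^\flat$.} Replace each variable by eight variables and each atom by its meaning.

(b) \emph{A $\TW(k)$-definition of $S^\flat$ gives a $\TW(\max(k,5))$-definition of $S$.} Each old free variable is stored in a coordinate of a new free variable. Store each old quantified variable in the first coordinate of a new quantified variable. Replace each atom $R(y_1,\dots,y_s)$ by a fresh quantified variable $w$ with the atom $R'(w,w)$ and, for each $i\leq s$, an atom $E_{ij}(w,v)$, where $y_i$ is stored in coordinate $j$ of $v$. The quantified variables of the old atom lie in a common bag, so $w$ is accommodated by a new bag of size at most six.

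(c) \emph{A $\TW(7)$-definition of $S^\flat$ gives a $\TW(1)$-definition of $S$.} Take a tree decomposition with bags of size at most eight. Store each bag in one new quantified variable, and use atoms $E_{ij}$ to make adjacent bags agree on their common variables. Translate atoms as in (b), reading all quantified variables of an atom from a single bag. The new quantified variables form a forest.

If $S$ is CQ-definable over $\G$, then $S^\flat$ is CQ-definable over $\D$ by (a). So (c) proves the first claim, and (b) shows that $\ew(\G)$ is finite if $\ew(\D)$ is. Conversely, let $\ew(\G)=k$ be finite, and let $T\subseteq D^n$ be nonempty and CQ-definable. Let $S$ consist of the $n$-tuples over $D^8$ whose first coordinates form a tuple of $T$. It is CQ-definable by (b), and hence $\TW(k)$-definable. Apply (a), and identify the eight copies of each free variable. This gives a $\TW(8k+7)$-definition of $T$.
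\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For given examples and given $k$, both conditions in Proposition~\ref{prop:tests} are decidable. Hence $\ew(\G)\leq k$ is a $\Pi^0_1$ property of $(\G,k)$, and $\ew(\G)<\infty$ is a $\Sigma^0_2$ property of $\G$.

Lemmas~\ref{lem:machine}, \ref{lem:links} and~\ref{lem:graph} compute from $e$ a graph database $\G_e$ over a fixed alphabet such that
\[
W_e=\emptyset\ \Longrightarrow\ \ew(\G_e)=1,\qquad\qquad W_e\text{ is finite}\ \Longleftrightarrow\ \ew(\G_e)<\infty.
\]
Finiteness of $W_e$ is $\Sigma^0_2$-complete \cite{Soa87}, which proves (2). Given a Turing machine, we can compute an $e$ such that $W_e=\mathbb N$ if the machine halts and $W_e=\emptyset$ otherwise. Then $\ew(\G_e)$ is $\infty$ in the first case and $1$ in the second. This proves (1) and (3). Finally, a computable bound as in (4) would make finiteness of the width a $\Pi^0_1$ property, contradicting (2).
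\end{proof}

\section{The growth of treewidth over one database}\label{sec:growth}

If $\ew(\D)=\infty$, the treewidth that is needed grows with the arity of the examples. We now show that the doubly exponential growth allowed by \eqref{eq:upper} can occur.

\begin{theorem}\label{thm:growth}
There is a database $\D$ with $\ew_n(\D)\geq2^{2^{n-2}}-1$ for all $n\geq3$.
\end{theorem}

As in the reductions of Willard \cite{Wil10} and of ten Cate and Dalmau \cite{CD15}, a product of $N$ factors will contain a grid of side $2^N$, whose successor relations are split according to the place where the carry stops. Our database is fixed, so it cannot have a relation for each of these $N$ places. Instead, it derives $N$ marked vectors from about $\log_2N$ columns of the examples. On the grid we place a contradictory system of flow equations, and the duplicator survives by moving the violated equation around, as in \cite{ABD09}.

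\begin{proof}
Let $\D$ be the database of the following program. Its elements are a mark $\on$ and four disjoint kinds of letters:
\begin{itemize}
\item \emph{control letters} $\langle\rho,\beta\rangle$, with $\rho\in\{<,=,>\}$ and $\beta\in\{0,1,*\}$;
\item \emph{step letters} $[\beta,\beta']$, with $\beta\in\{0,1\}$ and $\beta'\in\{0,1,*\}$;
\item \emph{cell letters} $(\xi,\eta)\in\{0,1\}^2$;
\item \emph{tiles} $(\mathsf w,\mathsf s,\mathsf e,\mathsf n)\in\mathbb Z_3^4$ with $\mathsf w+\mathsf s=\mathsf e+\mathsf n$, whose entries are called the west, south, east and north values.
\end{itemize}
Write $\mathrm{cmp}(i,j)\in\{<,=,>\}$ for the result of comparing $i$ with $j$. The rules are as follows.
\begin{itemize}
\item \emph{Step rules}, one for each $\gamma\in\{0,1\}$. The left side consists of the triples $(\langle\rho,\beta\rangle,[\beta,\beta'],\langle\rho',\beta'\rangle)$ in which $\rho'$ is $\mathrm{cmp}(\beta,\gamma)$ if $\rho$ is $=$, and is $\rho$ otherwise. The right side says that if $x=y=\on$ then $z=\on$.
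\item The \emph{horizontal rule}. The left side consists of the triples $(\langle\rho,*\rangle,(\xi,\eta),(\xi',\eta))$ with
\[
(\rho,\xi,\xi')\in\{(<,1,0),\ (=,0,1),\ (>,0,0),\ (>,1,1)\}.
\]
The right side says that if $x=\on$, then $y$ and $z$ are tiles and the east value of $y$ is the west value of $z$. The \emph{vertical rule} is the same, with the two components of cell letters exchanged, and with north and south in place of east and west.
\item Four \emph{border rules}. Their left sides say that $x$ is a cell letter with $\xi=0$, $\xi=1$, $\eta=0$ and $\eta=1$, respectively. Their right sides say that $x$ is a tile with $\mathsf w=1$, $\mathsf e=0$, $\mathsf s=0$ and $\mathsf n=0$, respectively.
\end{itemize}

\noindent\emph{The examples.} Let $\ell=n-2$, $N=2^\ell$, $M=2^N$ and $I=\{0,\dots,N-1\}$. Write $i\in I$ in binary as $\beta_1(i)\cdots\beta_\ell(i)$, most significant bit first, and put $\beta_{\ell+1}(i)=*$. For $t\in[\ell]$ and each binary string $p$ of length at most $\ell$, define vectors in $D^I$ by
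\[
d_t(i)=[\beta_t(i),\beta_{t+1}(i)],\qquad
\kappa_p(i)=\big\langle\mathrm{cmp}\big(\beta_1(i)\cdots\beta_{|p|}(i),\,p\big),\ \beta_{|p|+1}(i)\big\rangle,
\]
where strings are compared lexicographically. With $\varepsilon$ the empty string, let
\[
\bar a=(\hat\circ,\kappa_\varepsilon,d_1,\dots,d_\ell),\qquad\bar b=(\bullet,\on,\dots,\on).
\]
Let $S^+$ consist of the $N$ distinct rows of $\bar a$, and let $S^-=\{\bar b\}$. These examples have arity $n$. The functions $\beta_1,\dots,\beta_{\ell+1}$ are pairwise distinct, and so:
\begin{description}
\item[(i)] $(\kappa_p,d_t,z)$ lies coordinatewise in the left side of the step rule for $\gamma$ iff $t=|p|+1$ and $z=\kappa_{p\gamma}$.
\end{description}
Identify a vector of cell letters $(\xi_i,\eta_i)_{i\in I}$ with the cell $(\sum_i\xi_i2^i,\sum_i\eta_i2^i)$ of the $M\times M$ grid. If $|p|=\ell$ and $p$ represents $j$, then $\kappa_p(i)=\langle\mathrm{cmp}(i,j),*\rangle$. Thus $\kappa_p$ describes an increment whose carry stops at bit $j$, and:
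\begin{description}
\item[(ii)] $(\kappa_p,y,z)$ lies coordinatewise in the left side of the horizontal rule for some $p$ iff $y$ and $z$ are cells and $z$ is the east neighbour of $y$. The same holds for the vertical rule and north neighbours.
\end{description}
The border rules apply exactly to the cells on the four borders of the grid.

A \emph{flow} assigns an element of $\mathbb Z_3$ to each side of each cell, with one value for a side shared by two cells. We require the value $1$ along the west border of the grid and $0$ along the other three borders. The \emph{excess} of a cell is $\mathsf w+\mathsf s-\mathsf e-\mathsf n$. The excesses always add up to $M$, which is nonzero modulo $3$.

\smallskip
\noindent\emph{There is a $\CQ$-explanation.} A homomorphism $(\D^I,\bar a)\to(\D,\bar b)$ would obey all rules, by Lemma~\ref{lem:sound}. By (i) it would send every $\kappa_p$ to $\on$. By (ii) and the border rules, its values on the cells would then form a flow with all excesses zero. This is impossible.

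\smallskip
\noindent\emph{There is no $\TW(M-2)$-explanation.} Changing the value of a shared side transfers excess between the two cells that share it. Hence there is a flow in which only one cell, the \emph{defect}, has nonzero excess. The defect can be moved along any path of cells by changing only the sides between consecutive cells of the path.

Consider the partial maps that send $\bar a$ to $\bar b$, are defined on at most $M-1$ further vectors, and behave on their domain as follows. The vectors $\kappa_p$ and $d_t$ are sent to $\on$. The cells are sent to their tiles in some flow with a single defect, where the grid row of the defect contains no cell of the domain. All other vectors get their default values. By (i) and (ii) these maps are admissible, so they are partial homomorphisms. The family is closed under deleting further vectors.

The extension property needs an argument only for a new cell. Suppose the domain contains at most $M-2$ cells. Choose a grid column that avoids them, and a grid row that avoids them and the new cell. Move the defect along its present row to the chosen column, and then along this column to the chosen row. The path avoids the old cells, so their tiles do not change, and the new flow supplies a tile for the new cell. Therefore $(\D^I,\bar a)\to_{M-1}(\D,\bar b)$. By Proposition~\ref{prop:tests}, $\ew_n(\D)\geq M-1$.
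\end{proof}

\section{Future work}\label{sec:future}

Our undecidability result uses a fixed alphabet with several labels. We do not know whether it holds for a single binary relation, or for databases with a fixed number of elements and an arbitrary schema. We also do not know the least number of elements in a database of infinite explanation width; by Theorem~\ref{thm:finite} it is at least three.

Although Theorem~\ref{thm:main} rules out an effective characterization in general, one may exist for restricted classes, such as the databases with few subpowers studied in \cite{BuK23}. Finally, Barcel\'o and Romero also give a pebble test for conjunctive regular path queries. Its exactness can be defined in the same way, but our upper bound does not carry over directly, since regular expressions add unions of binary relations to the query language.

\end{document}
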